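\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,parskip,bm}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bj}{{\bm{j}}}
\newcommand{\bN}{{\bm{N}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title[Multiway Clustering without Exchangeability]{Limit Laws and Maximal Inequalities for Multiway Clustered Arrays without Exchangeability}
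\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines all limit laws of sums of $K$-way clustered arrays under a Lindeberg-type condition on the cluster sums. The only restriction on the dependence is that blocks of observations with no cluster in common are independent. Exchangeability, latent shocks, moments and non-degeneracy are not assumed. Every limit is a Gaussian polynomial of degree at most $K$, and we identify exactly which polynomials occur. For $K=2$ they are those already arising from separately exchangeable arrays, and a fourth moment theorem follows. For every $K\ge3$ there are further laws. We also obtain a maximal inequality for empirical processes under the same dependence. Our approach recovers the Gaussian variables from the independence of two complementary random blocks.
\end{abstract}
\allowdisplaybreaks
\maketitle

\section{Introduction}

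This paper classifies the limit laws of multiway clustered sums, for an arbitrary fixed number $K$ of clustering dimensions. We assume only the property that defines multiway clustering: groups of observations sharing no cluster are independent. Such arrays are called dissociated \citep{mcginley1975}. They are the setting in which the standard errors of \cite{cameron2011} are meant to be used.

Most of the theory also assumes separate exchangeability (SE). An infinite dissociated SE array is a function of independent shocks, by the Aldous--Hoover--Kallenberg representation, and so has a Hoeffding decomposition. This underlies the empirical process theory of \cite{davezies2021}, the maximal inequalities of \cite{chiang2025} and \cite{chen2026}, and the analysis of degenerate cases in \cite{menzel2021}, \cite{chiangsasaki2023} and \cite{hounyo2026}. However, SE forces the observations to be identically distributed. It excludes fixed regressors, trends and deterministic patterns of empty cells.

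Under dissociation alone, the available results give sufficient conditions for asymptotic normality (see \citealt{barbour1985,janson1988,yap2024}). The conditions of \cite{yap2024}, for instance, exclude the interactive model $X_{ij}=\xi_i\eta_j$. Limits of polynomials in i.i.d.\ variables have been classified by \cite{herry2024}, but a dissociated array need not be such a polynomial. To our knowledge, the laws that can occur under dissociation alone were not known even for $K=2$.

We show that every limit is a Gaussian polynomial of degree at most $K$, and we characterise the polynomials that occur. For $K=1$ this is the classical theorem that a sum of independent terms whose maximum tends to zero can only have a normal limit. For $K=2$, dropping SE creates no new laws. For $K\ge3$ it does. The difficulty is that the Gaussian variables in the limit have no counterpart in the model and must be constructed. We attach to the array a random polynomial on a Hilbert space. Dissociation then says that two correlated Gaussian translates of this polynomial are independent up to rotation. We prove that this forces it to be a Gaussian translate of a non-random polynomial.

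The argument draws on several earlier ideas. Its starting point is the partition into transversal groups of \cite{chiang2025}, which needs only dissociation to produce independent observations. We use a random transversal pair of blocks instead. Gaussian variables indexed by subsets of the dimensions appear in \citet[Chapter 8]{kallenberg2005}. Lemmas \ref{lem:networks} and \ref{lem:regularity} adapt to random tensors the contraction estimates behind \cite{dejong1990} and \cite{nualart2005} and the regularity lemmas of \cite{de2014} and \cite{herry2024}; see also \cite{assaad2026} and \cite{jones2026}. Our separation of non-random directions is in the spirit of \cite{dovbysh1982}.

Let $\bN=(N_1,\dots,N_K)$ and $[\bN]=\prod_{k}\{1,\dots,N_k\}$. We consider arrays $X=(X_\bi)_{\bi\in[\bN]}$ with the following property.
\begin{enumerate}
\item[(D)] For all sets $A_k\subset\{1,\dots,N_k\}$, the restrictions of $X$ to the blocks $A=\prod_kA_k$ and $A'=\prod_kA_k^c$ are independent.
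\end{enumerate}
For an $\R^d$-valued array, write $S(A)=\sum_{\bi\in A}X_\bi$ and $S=S([\bN])$. For non-empty $J\subset\{1,\dots,K\}$, let $S_{J,\bj}$ be the sum of the $X_\bi$ whose coordinates in $J$ equal $\bj$. Put
\[
Q=\sum_{J}\sum_{\bj}|S_{J,\bj}|^2,\qquad
M=\max_{k,\,i}\ \sum_{J\ni k}\ \sum_{\bj:\,j_k=i}|S_{J,\bj}|^2 .
\]
Thus $Q$ adds up the sums of squares in the usual multiway variance estimator, and $M$ is the largest contribution of one cluster. We study sequences of arrays indexed by $n$, with $K$ and $d$ fixed and $\bN$ depending on $n$ in any way, scaled so that
\begin{enumerate}
\item[(L)] $Q_n=O_P(1)$ and $M_n=o_P(1)$.
\end{enumerate}
If the cells are scalar, centred and non-negatively correlated, then $\E Q\le(2^K-1)\operatorname{Var}(S)$, so the first half of (L) holds for the standardised sum. Assumption 2 of \cite{yap2024} implies both halves.

\subsection{Notation}
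The letters $I,J$ denote non-empty subsets of $\{1,\dots,K\}$. A \emph{tensor of type $J$} is a real array $u=(u_\bj)$ indexed by $\prod_{k\in J}\{1,\dots,N_k\}$. We identify it with the form $u(w)=\sum_\bj u_\bj\prod_{k\in J}w_{k,j_k}$. Polynomials in $w=(w_{k,i})$ carry the Euclidean norm of their coefficients, so tensors of different types are orthogonal. A \emph{slice} of $u$ is obtained by fixing one index. If $|J|=1$, let $\rho(u)=\max_j|u_j|$. Otherwise let $\rho(u)$ be the largest operator norm of the matrices obtained from $u$ by splitting $J$ into two non-empty parts. Every slice has norm at most $\rho(u)$. A sequence of random tensors of a fixed type is \emph{flat} if $\|u\|=O_P(1)$ and $\rho(u)=o_P(1)$. We usually suppress $n$, and write $\Rightarrow$ for convergence in law. A \emph{Gaussian polynomial} of degree at most $r$ is an element of the sum of the Wiener chaoses of orders $0,\dots,r$.

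\section{Main Results}

We first describe the limit objects. Let $H$ be a separable real Hilbert space. Let $\calV$ be the Hilbert space of polynomials $F=F_0+\dots+F_K:H\to\R^d$, with $F_r$ homogeneous of degree $r$, for which
\[
\|F\|^2=\sum_{r=0}^K\frac{1}{r!}\|\nabla^rF(0)\|_{\mathrm{HS}}^2<\infty .
\]
Put $E(F)=\{v:\partial_vF=0\}^\perp$ and $\tau_vF=F(\cdot+v)$. Let $z$ be a centred Gaussian process with bounded covariance, indexed linearly by a closed subspace of $H$ and set to zero on its complement. The \emph{Gaussian translate} of $F$ is
\[
\tau_zF=\sum_{s=0}^K\frac1{s!}\,\mathsf I_s^z(\nabla^sF),
\]
where $\mathsf I_s^z$ is the multiple Wiener integral. In other words, we expand $F(\cdot+z)$ and replace products of coordinates of $z$ by Wick products. Standard properties of these products \citep{janson1997} give $\E\tau_zF=F$, $\E\|\tau_zF\|^p\lesssim\|F\|^p$ for all $p$, and $\tau_{z+z'}=\tau_z\tau_{z'}$ for independent $z,z'$. Only the restriction of $z$ to $E(F)$ matters.

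Now let $H=\bigoplus_JH_J$, with projections $\Pi_J$. We call $F$ a \emph{$K$-way polynomial} if it lies in the closed span of the products $c\prod_a\ip{h_a}{\cdot}$, where $c\in\R^d$, $h_a\in H_{J_a}$, and the sets $J_a$ are pairwise disjoint. If the components of $z$ on the $H_J$ are independent, then $\tau_zF$ is plain substitution for such $F$. Define
\[
\Sigma=\sum_J(-1)^{|J|+1}\Pi_J .
\]
A $K$-way polynomial $\theta$ is \emph{admissible} if $\ip h{\Sigma h}\ge0$ for all $h\in E(\theta)$. We then let $z$ be centred Gaussian on $E(\theta)$ with covariance $\ip h{\Sigma h'}$, and set
\[
Z_\theta=(\tau_z\theta)(0).
\]
The coordinates of $Z_\theta$ are Gaussian polynomials of degree at most $K$.

Our first result shows the pair of blocks at work in a simple case. It is a counterpart under (D) of the global maximal inequality of \cite{chiang2025}, with cluster sums in place of Hoeffding projections.

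\begin{theorem}[Maximal inequality under dissociation]\label{thm:max}
Let $X$ take values in a measurable space and satisfy \textup{(D)}. Let $\calF$ be a countable class of real functions with $\E|f(X_\bi)|<\infty$ for all $f,\bi$. Form $S^f$ and $S_J^f$ from the array $f(X_\bi)-\E f(X_\bi)$. Let $\sigma_J=\sup_f\|S^f_J\|$, and let $N_J(t)$ be the $t$-covering number of $\{S_J^f:f\in\calF\}$. For $q\in[1,\infty)$,
\[
\Bigl\|\sup_{f\in\calF}|S^f|\Bigr\|_{L^q}\le C_{K,q}\sum_{|J|\ \mathrm{odd}}\Bigl\|\int_0^{\sigma_J}\{1+\log N_J(t)\}^{|J|/2}\,dt\Bigr\|_{L^q}.
\]
\end{theorem}

\begin{proof}
Take independent Rademacher variables $\eps_{k,i}$, independent of $X$, and let $A_k=\{i:\eps_{k,i}=1\}$. Expanding $\prod_k(1\pm\eps_{k,i_k})$ gives
\begin{equation}\label{eq:halves}
2^KS(A)=S+\sum_JS_J(\eps),\qquad 2^KS(A')=S+\sum_J(-1)^{|J|}S_J(\eps).
\end{equation}
In particular, $S^f=\E[2^KS^f(A)\mid X]$. Given $\eps$, the process $S^f(A')$ is centred and independent of $S^f(A)$. Two applications of Jensen's inequality bound the left side of the theorem by
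\[
2^K\Bigl\|\sup_f|S^f(A)-S^f(A')|\Bigr\|_{L^q}\le2\sum_{|J|\ \mathrm{odd}}\Bigl\|\sup_f|S^f_J(\eps)|\Bigr\|_{L^q}.
\]
Given $X$, each $S_J^f(\eps)$ is a homogeneous Rademacher chaos of order $|J|$. By Corollary 5.1.8 of \cite{delapena1999}, the conditional $L^q$ norm of its supremum is at most a constant times the stated integral.
\end{proof}

The independence of the two blocks also determines the form of the limit law. The following is our main result.

\begin{theorem}[Limit laws under dissociation]\label{thm:main}\leavevmode
\begin{enumerate}[(i)]
\item Under \textup{(D)} and \textup{(L)}, there are constants $b_n\in\R^d$ such that $S_n-b_n$ is tight.
\item For any such constants, every subsequence has a further subsequence along which $S_n-b_n\Rightarrow Z_\theta$ for a non-random admissible $\theta$, and $Q_n$ converges in law to a Gaussian polynomial of degree at most $2K-2$.
\item Conversely, for every admissible $\theta$ there are arrays satisfying \textup{(D)} and \textup{(L)} with $S_n\eqd Z_\theta$ for all $n$.
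\end{enumerate}
\end{theorem}

\begin{remark}
The signs in $\Sigma$ are those of the variance estimator $\sum_J(-1)^{|J|+1}\|S_J\|^2$ of \cite{cameron2011}. In Hoeffding decompositions of SE arrays, positivity of the limiting covariance is automatic. Here $\Sigma$ is indefinite, and its positivity on $E(\theta)$ is part of the conclusion. Lemma \ref{lem:rigidity} below resembles Bernstein's characterisation of the normal law by the independence of a sum and a difference, except that independence is known only for rotation invariant statistics.
\end{remark}

\begin{proof}
The proof rests on two lemmas, which are proved after the theorem has been deduced from them. In both, $H_J=H_J^0\oplus H_J^1$, each summand is a copy of $\ell^2$, and $\Pi_\kappa$ runs over the projections onto these summands. Let $\Pi^0,\Pi^1$ project onto $H^0=\bigoplus_JH_J^0$ and $H^1=\bigoplus_JH^1_J$. The space $H^0$ will carry the non-random features of the array, such as fixed regressors. Accordingly, in the two lemmas we take
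\[
\Sigma=\sum_J(-1)^{|J|+1}\Pi_J\Pi^1 .
\]
Write $F\cong F'$ if there is a linear bijection $O:E(F)\to E(F')$ with $F'(Oh)=F(h)$ and $\|\Pi_\kappa Oh\|=\|\Pi_\kappa h\|$ for all $h$ and $\kappa$. An \emph{invariant} is a Borel function on $\calV$ that is constant on these equivalence classes.

Given a random $F\in\calV$, let $\bar F$ be a copy of $F$, let $g^0$ be an isonormal process on $H^0$, and let $g^1,\bar g^1$ be isonormal processes on $H^1$, all five independent. Put $g=g^0+g^1$, $\bar g=g^0+\bar g^1$ and $g_\gamma(h)=\sum_J\gamma^{|J|}g(\Pi_Jh)$. For $\gamma>0$ set
\[
Y=\tau_{g_\gamma}F,\qquad Y'=\tau_{g_{-1/\gamma}}F,\qquad \bar Y'=\tau_{\bar g_{-1/\gamma}}\bar F .
\]
The limiting form of (D) is
\begin{equation}\label{eq:indep}
(g^0,\phi(Y),\psi(Y'))\eqd(g^0,\phi(Y),\psi(\bar Y'))
\end{equation}
for all $\gamma>0$ and all invariants $\phi,\psi$.

\begin{lemma}[The limit polynomial]\label{lem:limit}
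Assume \textup{(D)} and \textup{(L)}, and let $S_n-b_n$ be tight. There is a random $K$-way polynomial $F$ satisfying \eqref{eq:indep} such that, along a subsequence,
\[
(S_n-b_n,Q_n)\Rightarrow(F(0),\|F-F(0)\|^2),\qquad 2^KS_n(A)-b_n\Rightarrow(\tau_gF)(0),
\]
where $A$ is the random block in \eqref{eq:halves}.
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigidity}
Let a random $K$-way polynomial $F$ satisfy \eqref{eq:indep}. There is a non-random $K$-way $\theta$, with $\Sigma\ge0$ on $E(\theta)$, such that $\phi(F)\eqd\phi(\tau_z\theta)$ for every continuous invariant $\phi$. Here $z$ has covariance $\Sigma$ on $E(\theta)$.
\end{lemma}

\emph{Part (i).} By \eqref{eq:halves}, both $2^KS(A)-S$ and $2^KS(A')-S$ have conditional second moment $Q$ given $X$, so they are tight. Given $\eta>0$, there is therefore $C$ such that, for each $n$, some fixed choice of the signs gives
\[
P(|2^KS(A)-S|>C)+P(|2^KS(A')-S|>C)\le\eta .
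\]
For this choice $S(A)$ and $S(A')$ are independent. Hence $P(|2^KS(A)-b|>2C)\le\eta$ for some $b$, and $P(|S-b|>3C)\le2\eta$. It follows that coordinatewise medians can serve as $b_n$.

\emph{Part (ii).} The lemmas give the limits $(\tau_z\theta)(0)$ and $\sum_{r\ge1}\|(\tau_z\theta)_r\|^2$. The second is a Gaussian polynomial of degree at most $2K-2$. Let $\theta^1$ be the restriction of $\theta$ to $H^1$. Then $E(\theta^1)$ lies in the closure of $\Pi^1E(\theta)$, and $\Sigma=\Pi^1\Sigma\Pi^1$. So $\theta^1$ is admissible and $(\tau_z\theta)(0)\eqd Z_{\theta^1}$.

\emph{Part (iii).} Let $N_k=n$ and $F=\tau_z\theta$. Take centred Gaussian processes $\zeta^J_\bj$ on $H_J$, independent across $J$ and of $z$, with
\[
\E\,\zeta^J_\bj(h)\zeta^J_{\bj'}(h')=\ip h{h'}\prod_{k\in J}\bigl(n1\{j_k=j'_k\}-1\bigr).
\]
Put $\zeta_\bi=\sum_J\zeta^J_{(i_k)_{k\in J}}$ and
\[
X_\bi=n^{-K}(\tau_{z+\zeta_\bi}\theta)(0)=n^{-K}F(\zeta_\bi).
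\]
If $\bi$ and $\bi'$ differ in every coordinate, the cross-covariance of $z+\zeta_\bi$ and $z+\zeta_{\bi'}$ on $E(\theta)$ is $\Sigma+\sum_J(-1)^{|J|}\Pi_J=0$. Joint normality gives (D).

The polynomial $F$ is $K$-way, and $\zeta^J_\bj$ sums to zero over each index. Summing over $i_k$ therefore removes every monomial with a factor whose type contains $k$. Thus $S=F(0)=Z_\theta$, and $\|S_{J,\bj}\|_{L^4}\lesssim n^{-|J|/2}$. Consequently $\E Q\lesssim1$ and $\E M^2\lesssim n\cdot n^{-2}$, which gives (L).

\subsection*{Proof of Lemma \ref{lem:limit}}\leavevmode

\emph{Step 1: construction of $F$.} Put
\[
p(w)=\sum_\bi X_\bi\prod_k(1+w_{k,i_k})-b_n=S-b_n+\sum_JS_J(w).
\]
Apply Lemma \ref{lem:regularity} to the coordinates of each $S_J/(1+Q^{1/2})$. Along a subsequence we obtain flat tensors $u=(u_1,u_2,\dots)$ of norm at most one and polynomials $f_m$ with tight coefficients, all functions of $X$, such that
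\begin{equation}\label{eq:approx}
\lim_m\limsup_nP(\|p-f_m(u)\|>\eta)=0\qquad\text{for all }\eta>0 .
\end{equation}
The factors of each monomial of $f_m(u)$ have disjoint types.

For each $J$, let $C_J=\sum_a2^{-a}\E[u_a\otimes u_a]$, summed over the $u_a$ of type $J$. This operator has trace at most one. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues and $v_1,v_2,\dots$ orthonormal eigenvectors. Pass to a subsequence along which every $\mu_l$ converges, and retain the $v_l$ whose eigenvalue has a positive limit. These non-random tensors are flat, because $\rho$ is a norm and so $\mu_l\rho(v_l)\le\sum_a2^{-a}\E\rho(u_a)$. If $\bar u_b$ is computed from an independent copy $\bar X$ of $X$, then
\begin{equation}\label{eq:replica}
\E\Bigl(\ip{u_a}{\bar u_b}-\sum_{l\le m}\ip{u_a}{v_l}\ip{\bar u_b}{v_l}\Bigr)^2\le2^b\mu_{m+1}.
\end{equation}

Let $\Xi_n$ list the coefficients of all $f_m$ and the inner products among the $u_a$ and the retained $v_l$. Along a subsequence, $\Xi_n\Rightarrow\Xi$. By Gram--Schmidt we realise the limiting inner products in $H$, measurably in $\Xi$. The $v_l$ of type $J$ become coordinate vectors $e_l$ of $H^0_J$. The $u_a$ of type $J$ become vectors $h_a\in H_J$, with $\Pi^0h_a$ in the closed span of the $e_l$.

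Let $f_m(h)$ be the $K$-way polynomial obtained by substituting $\ip{h_a}{\cdot}$ for $u_a$. By Lemma \ref{lem:networks}(i), $\|f_m(u)-f_{m'}(u)\|\Rightarrow\|f_m(h)-f_{m'}(h)\|$. By \eqref{eq:approx}, $f_m(h)$ is Cauchy in probability. Call its limit $F$. The same approximation gives the first convergence in the lemma.

\emph{Step 2: gluing.} Fix $\gamma>0$. Let the $\eps_{k,i}$ be i.i.d., independent of $(X,\bar X)$, with mean zero and values $\gamma$ and $-1/\gamma$. Their variance is one. Put $A_k=\{i:\eps_{k,i}=\gamma\}$ and
\[
\Omega_n=\bigl(\Xi_n,(u_a(\eps))_a,(v_l(\eps))_l\bigr),
\]
and define $\bar\Omega_n$ from $(\bar X,\eps)$. By \eqref{eq:replica}, the limit of $\ip{u_a}{\bar u_b}$ is $\ip{\Pi^0h_a}{\Pi^0\bar h_b}$. Applying Lemma \ref{lem:networks}(ii) conditionally on $(X,\bar X)$, we find that $(\Omega_n,\bar\Omega_n)$ converges in law to the pair
\[
\Omega=\bigl(\Xi,(g(h_a))_a,(g^0(e_l))_l\bigr),\qquad\bar\Omega=\bigl(\bar\Xi,(\bar g(\bar h_a))_a,(g^0(e_l))_l\bigr).
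\]
For $\gamma=1$, this and \eqref{eq:approx} give $2^KS(A)-b_n=p(\eps)\Rightarrow(\tau_gF)(0)$.

By (D), given $\eps$, the pair $(X|_A,\bar X|_{A'})$ has the law of $(X|_A,X|_{A'})$. Hence there is an array $\tilde X$ with
\[
(\tilde X,\eps)\eqd(X,\eps),\qquad\tilde X|_A=X|_A,\qquad\tilde X|_{A'}=\bar X|_{A'} .
\]
Take a joint subsequential limit $(\Omega,\bar\Omega,\tilde\Omega)$. The polynomials $Y,Y'$ are measurable functions of $\Omega$. The same functions of $\tilde\Omega$ define $\tilde Y,\tilde Y'$, and $(g^0,\tilde Y,\tilde Y')\eqd(g^0,Y,Y')$. So \eqref{eq:indep} follows once we show that $\tilde Y\cong Y$ and $\tilde Y'\cong\bar Y'$ almost surely. We prove the first statement. The second has the same proof, with $-1/\gamma$ in place of $\gamma$ and $\bar X$ in place of $X$.

\emph{Step 3: a block determines its translate.} With entrywise operations, define
\[
\calR p(w)=p\bigl(\gamma\eps+\sqrt{1+\gamma\eps}\;w\bigr).
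\]
The argument equals $-1$ at every $(k,i)$ with $i\notin A_k$. Hence $\calR p$ depends only on $\eps$ and $X|_A$, so that $\calR p=\calR\tilde p$. For every multi-affine $p'$ we have $\E_\eps\|\calR p'\|^2\le(1+\gamma^2)^K\|p'\|^2$. Thus \eqref{eq:approx} shows that
\begin{equation}\label{eq:approx2}
\|f_m(\calR u)-\tilde f_m(\calR\tilde u)\|\to0
\end{equation}
in probability as $n\to\infty$ and then $m\to\infty$. For a tensor $y$ of type $J$,
\begin{equation}\label{eq:derived}
\begin{gathered}
\calR y=\gamma^{|J|}y(\eps)+\sum_{I\subset J}\gamma^{|J\setminus I|}y^I,\\
y^I_\bj=\prod_{k\in I}\sqrt{1+\gamma\eps_{k,j_k}}\ \sum_{\bj'}y_{\bj\bj'}\prod_{k\in J\setminus I}\eps_{k,j'_k}.
\end{gathered}
\end{equation}
By Lemma \ref{lem:networks}(iii), the tensors $u_a^I$, $\tilde u_a^I$ and $v_l^I$ are flat. Include their inner products in the joint limit, and realise these by vectors $h_a^I$, $\tilde h_a^I$ and $e_l^I$ in a space $H'=\bigoplus_IH'_I$. By the same lemma, $h_a\mapsto\sum_{I\subset J}\gamma^{|J\setminus I|}h_a^I$ extends to a linear map $V$ on the closed span of the $h_a$, with
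\begin{equation}\label{eq:forms}
\|(Vh)_I\|^2=\sum_{J\supset I}\gamma^{2|J\setminus I|}\|\Pi_Jh\|^2,\qquad\ip{Vh}{e_l^J}=\ip h{e_l}\quad(e_l\in H_J^0).
\end{equation}
Define $\tilde V$ likewise. It satisfies \eqref{eq:forms} with the same vectors $e_l^J$.

By \eqref{eq:approx2}, \eqref{eq:derived} and Lemma \ref{lem:networks}(i), we have $Y\circ V^*=\tilde Y\circ\tilde V^*$ on $H'$. Both maps $V,\tilde V$ are bounded and bounded below, so
\[
VE(Y)=E(Y\circ V^*)=\tilde VE(\tilde Y).
\]
Let $O=\tilde V^{-1}V$ on $E(Y)$. The first identity in \eqref{eq:forms} is a triangular system, so $O$ preserves every $\|\Pi_Jh\|$. By the second, it preserves $\Pi^0h$. Hence $O$ preserves every $\|\Pi_\kappa h\|$ and is orthogonal. The identity $Y\circ V^*=\tilde Y\circ\tilde V^*$ now reads $Y(O^*h)=\tilde Y(h)$ for $h\in E(\tilde Y)$. Thus $Y\cong\tilde Y$.

\subsection*{Proof of Lemma \ref{lem:rigidity}}\leavevmode

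\emph{Step 1: moments.} Suppose that $\|F_s\|$ has all moments for $s>r$. Then so do $\|Y_r-F_r\|$, $\|Y'_r-F_r\|$ and $\|\bar Y'_r-\bar F_r\|$. By \eqref{eq:indep},
\[
\|Y_r\|-\|\bar Y'_r\|\eqd\|Y_r\|-\|Y'_r\| .
\]
Therefore $\|F_r\|-\|\bar F_r\|$ has all moments, and by independence so does $\|F_r\|$. Downward induction shows that $\|F\|$ has all moments.

\emph{Step 2: choice of coordinates.} For $0\le r\le K$, with $E_K=E_{K+1}=\{0\}$, put
\[
E_r=E(F_{r+1}+\dots+F_K),\qquad D_r=E_r\ominus E_{r+1},\qquad T_rv=\partial_vF_{r+1}\quad(v\in D_r).
\]
Call $\calD=(E_r,T_r)_r$ the \emph{shape} of $F$. A translation, Gaussian or not, changes $F_{r+1}$ by a polynomial on $E_{r+1}$. By downward induction, it leaves the shape unchanged. Each $T_r$ is injective and Hilbert--Schmidt. Hence $E(F)=E_0$ is the orthogonal sum of the eigenspaces of the operators $T_r^*T_r$, which are finite dimensional. We label them $(r,j)$, by decreasing eigenvalue.

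Call a Borel function on $\calV$ \emph{tame} if it has polynomial growth and is continuous on each set of polynomials with a given shape. For tame invariants, \eqref{eq:indep} gives
\[
\E\bigl[\phi(Y)\{\psi(Y')-\psi(\bar Y')\}\mid g^0\bigr]=0 .
\]
Condition instead on the first $m$ coordinates of $g^0$. The result is continuous in these coordinates, so it vanishes when they are set to zero. As $m\to\infty$, the resulting translates converge in every $L^p$ to those with $g^0=0$. From now on we take $g=g^1$ in the definition of $Y$ and $Y'$. We have shown that
\begin{equation}\label{eq:factor}
\E[\phi(Y)\psi(Y')]=\E\phi(Y)\,\E\psi(Y').
\end{equation}

Choose independent uniformly random orthonormal bases of the eigenspaces. They identify $E(F)$ with a coordinate subspace of $\ell^2$, the $l$th vector in eigenspace $(r,j)$ going to the coordinate labelled $(r,j,l)$. Let $q_\kappa$ be the compression of $\Pi_\kappa$ to $E(F)$, in these coordinates. The map $h\mapsto(q_\kappa^{1/2}h)_\kappa$ into $H$ carries $F$ to a $K$-way polynomial $F^*\cong F$. The conditional law of $F^*$ depends only on the class of $F$. So for any tame $\psi$, the function $F\mapsto\E[\psi(F^*)\mid F]$ is a tame invariant.

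The same bases serve for $F$, $Y$ and $Y'$, and the map preserves all covariances of $g_\gamma$ and $g_{-1/\gamma}$. Replacing $F$ by $F^*$, we may therefore assume that \eqref{eq:factor} holds for every tame invariant $\phi$ and \emph{every} tame $\psi$.

\emph{Step 3: a Stein identity.} A \emph{cylinder function} on $\calV$ is a smooth function of finitely many continuous linear functionals, all of whose derivatives have polynomial growth. Let $\nabla^s\psi(F)$ be the $s$th derivative of $v\mapsto\psi(\tau_vF)$ at $0$. Its Hilbert--Schmidt norm is polynomially bounded in $\|F\|$.

For a law $\nu$ on $\calV$ with all moments, let $\D(\nu)$ be the closure of the sequences $(\nabla^s\psi)_{s\ge0}$ under all the $L^p(\nu)$ norms of their terms. An element thus comes with its derivatives, and no closability is needed. One countable family of cylinder functions is dense in every $\D(\nu)$. When $\nu$ is disintegrated, a given element of $\D(\nu)$ belongs to the corresponding space of almost every component, as one sees from a rapidly convergent approximating sequence.

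Say that $P\in\D(\nu)$ has \emph{finite degree} if $\nabla^sP=0$ for all large $s$. For such $P$, any $\psi\in\D(\nu)$ and a bounded symmetric $\Lambda$, define the Wick product
\[
P\diamond_\Lambda\psi=\sum_{s\ge0}\frac{(-1)^s}{s!}\ip{\nabla^sP}{\Lambda^{\otimes s}\nabla^s\psi},\qquad\diamond=\diamond_\Sigma .
\]
Each term is a continuous bilinear map into $\D(\nu)$. By the Leibniz rule, $P\diamond P'=P'\diamond P$ and $P\diamond(P'\diamond\psi)=(P\diamond P')\diamond\psi$ when $P,P'$ have finite degree. Hence
\[
\calI(\nu)=\{P\text{ of finite degree}:\E_\nu[P\diamond\psi]=0\text{ for all }\psi\in\D(\nu)\}
\]
is an ideal for $\diamond$. It is closed under limits of bounded degree.

Let $B\subset D_r$ be the eigenspace labelled $(r,j)$, or $\{0\}$ if there is none, and let $b$ run over an orthonormal basis of $B$. With $\Gamma$ the covariance of $g_\gamma$, put
\[
\ell_b(F)=\ip{T_rb}{F_r},\qquad P_B=\sum_b\ell_b\diamond\ell_b,\qquad\phi=\sum_b\ell_b\diamond_{\Sigma+\Gamma}\ell_b .
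\]
Then $\phi$ is a tame invariant. The Wiener isometry and the binomial theorem give
\[
\E_g\phi(Y)=\sum_b\sum_s\frac1{s!}\bigl\langle\nabla^s\ell_b,\{\Gamma-(\Sigma+\Gamma)\}^{\otimes s}\nabla^s\ell_b\bigr\rangle=P_B(F).
\]
This also holds for every $\tau_vF$, so $\E_g\nabla^s\phi(Y)=\nabla^sP_B(F)$.

We now use the formula $\E UU'=\sum_s\ip{\E D^sU}{\E D^sU'}/s!$ for smooth Wiener functionals \citep{stroock1987}. The cross-covariance of $g_\gamma$ and $g_{-1/\gamma}$ is $-\Sigma$. So for a cylinder function $\psi$,
\[
\E_g[\phi(Y)\psi(Y')]=\sum_s\frac{(-1)^s}{s!}\bigl\langle\nabla^sP_B(F),\Sigma^{\otimes s}\E_g\nabla^s\psi(Y')\bigr\rangle .
\]
Apply \eqref{eq:factor} with $\psi$ multiplied by a bounded function of the shape, and let $\gamma\to\infty$. Then $Y'\to F$ in every $L^p$. With $c_B=\E P_B$ we obtain $\E[(P_B-c_B)\diamond\psi\mid\calD]=0$. Thus almost every conditional law $\nu$ of $F$ given its shape satisfies
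\begin{equation}\label{eq:stein}
P_B-c_B\in\calI(\nu)\qquad\text{for every eigenspace }B .
\end{equation}

\emph{Step 4: construction of the Gaussian variables.} Let $\nu$ have all moments and a fixed shape, and let it satisfy \eqref{eq:stein}. Fix orthonormal bases of the eigenspaces. For $-1\le r\le K$, say that $\nu$ is \emph{resolved above $r$} if the following hold.
\begin{enumerate}[(a)]
\item For each basis vector $b$ of $E_{r+1}$ there is $z(b)\in\calI(\nu)$ with gradient $b$ and no higher derivatives.
\item There is a non-random $\theta=\theta_{r+1}+\dots+\theta_K$ with $F_s=(\tau_z\theta)_s$ for all $s>r$.
\end{enumerate}
By Lemma \ref{lem:roots}(i), condition (a) makes $z$ centred Gaussian on $E_{r+1}$ with covariance $\Sigma$, so (b) is meaningful. Every $\nu$ is resolved above $K$. We show that a law resolved above $r\ge0$ is a mixture of laws resolved above $r-1$.

Let $\Pi$ project onto $E_{r+1}$, and put $\Theta=\tau_z\theta$. On the $z(b)$, the product $\diamond$ is the Gaussian Wick product. Hence each linear functional of $\Theta$ is a limit in $\D(\nu)$ of $\diamond$-polynomials in the $z(b)$, and its derivative along $v$ is the same functional of $\partial_{\Pi v}\Theta$. As $\theta$ has no part of degree $r$, the polynomials representing $\Theta_r$ have no constant term. So all linear functionals of $\Theta_r$ lie in $\calI(\nu)$.

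The derivative of $F_r-\Theta_r$ along $v$ is
\begin{equation}\label{eq:additive}
\partial_vF_{r+1}-\partial_{\Pi v}F_{r+1}=T_r\Pi_{D_r}v .
\end{equation}
Its higher derivatives vanish, because $F_s=\Theta_s$ is a polynomial on $E_{r+1}$ for $s\ge r+2$. For an eigenspace $B\subset D_r$ with eigenvalue $\lambda$ and a basis vector $b\in B$, put
\[
x_b=\lambda^{-1}\ip{T_rb}{F_r-\Theta_r}.
\]
Then $x_b$ has gradient $b$ and no higher derivatives, and $\ell_b-\lambda x_b\in\calI(\nu)$. By \eqref{eq:stein},
\[
\sum_{b\in B}x_b\diamond x_b-c_B/\lambda^2\in\calI(\nu).
\]
Lemma \ref{lem:roots}(ii) now writes $\nu$ as a mixture of laws under which $z(b)=x_b-\vartheta_b$ belongs to the ideal, for constants $\vartheta_b$. Almost every component retains \eqref{eq:stein}, (a) and (b). Thus $z$ extends to $E_r$.

Let $\Theta'=\tau_z\theta$ for the extended $z$. For $s\ge r+2$, the part $\theta_s=\E F_s$ is a polynomial on $E_{r+1}$. Hence $\Theta'_s=F_s$ for $s>r$. As in \eqref{eq:additive}, all derivatives of $\theta_r:=F_r-\Theta'_r$ vanish. Multiplication by a smooth bounded function of finitely many coordinates of $\theta_r$ therefore commutes with $\diamond$. So conditioning on $\theta_r$ preserves \eqref{eq:stein} and (a), and the conditional laws are resolved above $r-1$.

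The successive mixtures combine into one by measurable selection. We conclude that $F\eqd\tau_z\theta$ for a \emph{random} $\theta$, where, given $\theta$, the process $z$ is centred Gaussian on $E(\theta)$ with covariance $\Sigma$. In particular $\Sigma\ge0$ on $E(\theta)$. Also $\theta=\E[F\mid\theta]$ is $K$-way.

\emph{Step 5: the mixture is trivial.} Consider a finite family of tensors, each an $\R^d$-coordinate of some $\nabla^rF(0)$. Pair all their slots, each pair joining two different members of the family, and contract each pair through one of the $\Pi_\kappa$. Call the resulting function a \emph{contraction}. There are countably many contractions, and each is a continuous invariant of polynomial growth.

Take $\gamma=1$. The processes $z+g_1$ and $z+g_{-1}$ both have covariance $\Sigma+\Pi^1$, and they are uncorrelated. Hence $Y$ and $Y'$ are i.i.d.\ given $\theta$. By \eqref{eq:factor} with $\psi=\phi$, the variable $\E[\phi(Y)\mid\theta]$ has variance zero for every contraction $\phi$. By the diagram formula, it equals $\phi(\theta)$ plus a linear combination of contractions of $\theta$ with as many tensors and more pairs. Downward induction on the number of pairs shows that every contraction of $\theta$ is almost surely constant.

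It remains to compare two values $\theta,\theta'$ with the same contractions. Define a trace class operator $R$ by $\ip v{Rv}=\|\partial_v\theta\|^2$, and define $R'$ likewise. Traces of powers of $R$ are combinations of contractions, so $R$ and $R'$ have the same positive eigenvalues and multiplicities. Let $W_m$ be the spectral projection of $R$ on $(1/m,\infty)$. It is a trace norm limit of polynomials in $R$ without constant term, and the same polynomials give $W_m'$.

Consequently all complete contractions of the finite-dimensional tensors $\theta\circ W_m$ and $W_m\Pi_\kappa W_m$, including traces, agree with their primed versions. Complete contractions span the polynomial invariants of the orthogonal group \citep{weyl1939}, and polynomial invariants separate the orbits of a compact group. Thus $\theta\circ W_m\cong\theta'\circ W_m'$. Letting $m\to\infty$ gives $\phi(\tau_z\theta)\eqd\phi(\tau_z\theta')$ for every continuous invariant $\phi$. Almost any value of $\theta$ therefore satisfies the lemma.
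\end{proof}

We close the section with three consequences for real-valued arrays. Below, $\xi_l$ and $\eta_l$ are independent standard normal variables. The first consequence is that, in two dimensions, limits of the type found by \cite{menzel2021} under SE are the only ones.

\begin{corollary}[Two-way clustering]\label{cor:two}
Let $K=2$, and assume \textup{(D)} and \textup{(L)}. Every limit law of $S_n-b_n$ is that of
\[
b+\sigma\xi_0+\sum_{l\ge1}(\lambda_l\xi_l\eta_l+\alpha_l\xi_l+\beta_l\eta_l)
\]
for non-random, square summable coefficients. If $\E S_n=0$, $\E S_n^2=1$ and $\E S_n^4\to3$, then $S_n\Rightarrow N(0,1)$.
\end{corollary}

\begin{proof}
Write $\theta_2=\sum_l\lambda_l\ip{e_l}{\cdot}\ip{e_l'}{\cdot}$, with $\lambda_l>0$ and orthonormal $e_l\in H_{\{1\}}$, $e_l'\in H_{\{2\}}$. These vectors are fixed by $\Sigma$. So the $z(e_l)$ and $z(e_l')$ are independent standard normal variables, and they are independent of $z(h)$ for the component $h$ of $\nabla\theta(0)$ orthogonal to them. This gives the stated form. Its fourth cumulant is $\sum_l\{6\lambda_l^4+12\lambda_l^2(\alpha_l^2+\beta_l^2)\}$. Under the moment conditions, a limit has mean $0$, variance $1$ and fourth moment at most $3$. Hence it has no quadratic part.
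\end{proof}

Call a law \emph{multilinear} if it is that of $(\tau_g\theta)(0)$ for a $K$-way $\theta$ and an isonormal $g$. Merging each $H_J$ into $H_{\{\min J\}}$ shows that these are the laws of polynomials that are affine in each of $K$ independent Gaussian sequences. The laws in Corollary \ref{cor:two} are multilinear.

\begin{corollary}[Laws excluded by exchangeability]\label{cor:se}\leavevmode
\begin{enumerate}[(i)]
\item Suppose each array is a corner of an infinite, centred, dissociated SE array, with $\E S_n^2=O(1)$ and $\min_kN_k\to\infty$, and that \textup{(L)} holds. The limit laws of such sequences are exactly the centred multilinear laws.
\item For $K\ge3$, the law of $\sum_{1\le a<b\le K+1}\xi_a\xi_b$ is a limit under \textup{(D)} and \textup{(L)}, but it is not multilinear.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The corner $[2\bN]$ is a union of $2^K$ blocks distributed as the corner $[\bN]$, so it satisfies (L) and has a tight sum. Apply Lemmas \ref{lem:limit} and \ref{lem:rigidity} to it, using the continuous invariants $F\mapsto\E_g\chi((\tau_gF)(0))$ with $\chi$ bounded and Lipschitz. Along a subsequence, $2^KS(A)\Rightarrow(\tau_{z+g}\theta)(0)$. The covariance $\Sigma+\mathrm{Id}$ is non-negative on all of $H$ and preserves each $H_J$. This limit is therefore multilinear.

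By SE, $S(A)$ has the law of $S([\bN'])$, where the $N_k'$ are binomial$(2N_k,1/2)$ and independent of the array. The Hoeffding decomposition has the form
\[
S([\bN])=\sum_J\Bigl(\prod_{k\notin J}N_k\Bigr)\sum_\bj\pi_{J,\bj},
\]
with orthogonal terms whose variances depend only on $J$. Since $N'_k/N_k\to1$ in probability, it gives $S([\bN'])-S([\bN])=o_P(1)$.

Conversely, if $\theta$ is affine in each of $K$ arguments, take $X_\bi=n^{-K}\theta(\sqrt n\,g_{1,i_1},\dots,\sqrt n\,g_{K,i_K})$ with independent Gaussian sequences $g_{k,i}$ and $N_k=n$. Its sum has the required law, and (L) follows as in Theorem \ref{thm:main}(iii).

(ii) Take orthonormal vectors $e_k,h_k\in H_{\{k\}}$ and $h_{lm}\in H_{\{l,m\}}$. For each $k$ choose a pair $\{l,m\}\subset\{1,2,3\}\setminus\{k\}$, and put $y_k=h_l+h_m+h_{lm}$. Then
\[
\theta=\sum_{k<k'}\ip{e_k}{\cdot}\ip{e_{k'}}{\cdot}+\sum_k\ip{e_k}{\cdot}\ip{y_k}{\cdot}
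\]
is $K$-way, and $\ip{y_k}{\Sigma y_{k'}}=1$ for all $k,k'$. So $\theta$ is admissible, and the $z(y_k)$ all equal one standard normal variable, independent of the $z(e_k)$. Thus $Z_\theta$ has the stated law.

Suppose this law were multilinear. It has an exponential moment, whereas a Gaussian polynomial of degree at least three has none \citep[Theorem 6.12]{janson1997}. The multilinear representation would therefore be quadratic, with a Hessian $G$ whose $K$ diagonal blocks vanish. The domain of the moment generating function determines the extreme eigenvalues of $G$, which must be $K$ and $-1$. We now use the argument behind the colouring bound of \cite{hoffman1970}. If $U$ multiplies the $k$th block by $e^{2\pi ik/K}$, then $G=-\sum_{j=1}^{K-1}U^jGU^{-j}\le(K-1)\mathrm{Id}$. This is a contradiction.
\end{proof}

\begin{remark}
For $K=3$, the law in (ii) comes from a simple array. Let $\alpha_i,\beta_j,\delta_k,W_{ijk}$ be independent standard normal variables, with $i,j,k\le n$, and let a dot denote summation. Put
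\[
X_{ijk}=n^{-2}\bigl(\alpha_i\beta_j+\alpha_i\delta_k+\beta_j\delta_k+\alpha_iW_{\cdot jk}+\beta_jW_{i\cdot k}+\delta_kW_{ij\cdot}\bigr).
\]
A block uses only those entries of $W$ with at least two indices in its sides. Complementary blocks therefore use disjoint entries, and (D) holds.
\end{remark}

Finally, $Q_n$ can be used to studentise the sum whatever the degree of degeneracy.

\begin{corollary}[Self-normalisation]
Let $K\ge2$, and assume \textup{(D)} and \textup{(L)}. Suppose that the cells are centred, $\E Q_n=1$, and $(Q_n)$ is uniformly integrable. Then, for all $t>0$,
\[
\limsup_nP\bigl(|S_n|>tQ_n^{1/2}\bigr)\le C_K\,t^{-2/(2K-1)} .
\]
\end{corollary}

\begin{proof}
By (D) and inclusion--exclusion, $\E S_n^2=\sum_J(-1)^{|J|+1}\E\|S_J\|^2\le1$. By Theorem \ref{thm:main}, each limit $Q_\infty$ of $Q_n$ is a non-negative Gaussian polynomial of degree at most $2K-2$, with mean one. Such a variable satisfies $P(Q_\infty\le\eta)\le C_K\eta^{1/(2K-2)}$ \citep[Theorem 8]{carbery2001}. The upper limit is thus at most $t^{-2}\eta^{-1}+C_K\eta^{1/(2K-2)}$. Optimise over $\eta$.
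\end{proof}

\section{Conclusion}

We have shown that dissociation and the Lindeberg-type condition (L) determine the possible limits of a multiway clustered sum. They are exactly the laws $Z_\theta$ with $\theta$ admissible. Separate exchangeability loses none of these laws in two dimensions, but it loses some in three or more. The same use of complementary blocks gives a maximal inequality without a Hoeffding decomposition.

The proof relies on compactness and gives no rate of convergence. Condition (L) excludes dominant clusters, and the theorem is uninformative when negative correlation within clusters makes the centred sum of smaller order than $Q_n^{1/2}$. These cases, and a quantitative version of Theorem \ref{thm:main}, are left for future work.

\appendix
\section{Auxiliary Lemmas}

In the first lemma, $\eps$ is as in the proof of Lemma \ref{lem:limit}, and $u^I$ is defined by \eqref{eq:derived} with either $\gamma$ or $-1/\gamma$.

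\begin{lemma}[Products of flat tensors]\label{lem:networks}
Let $u_1,\dots,u_q$ be non-random tensors, not necessarily distinct, with $\|u_a\|\le1$ and $\rho(u_a)\le\delta$. The following hold, with constants depending only on $q,K,\gamma$.
\begin{enumerate}[(i)]
\item Consider two products of these tensors, each with factors of disjoint types. If the two families of types coincide, the inner product of the products is the product of the inner products of corresponding factors. Otherwise it is at most $\delta$ in absolute value.
\item The $u_a(\eps)$ are centred, with covariances $\ip{u_a}{u_b}$. For $q\ge3$ their joint cumulant is $O(\delta)$.
\item $\E\ip{u_a^I}{u_b^I}=\ip{u_a}{u_b}$, $\operatorname{Var}\ip{u_a^I}{u_b^I}=O(\delta)$ and $\E\rho(u_a^I)^4=O(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{network} is a sum, over a set of index variables, of a product of tensor entries in which each variable occurs in at least two factors and at most once in each. Summing one variable at a time with the Cauchy--Schwarz inequality bounds a network by the product of the norms of its factors.

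A connected network with at least three factors is bounded by $\delta$. Indeed, suppose that some variable occurs in three or more factors. Fix it, apply the preceding bound, bound one of its slices by $\delta$, and sum over it by Cauchy--Schwarz. If instead every variable occurs twice, take two adjacent factors. By connectedness, their common variables are a proper subset of the variables of one of them. Summing over the common variables gives a tensor of norm at most $\delta$, and what remains is a network.

In (i), the inner product is zero if the unions of the types differ. Otherwise it is a network, which has a component with at least three factors unless the families coincide.

For (ii) and (iii), expand the mixed moments of $\eps$ in cumulants. Each resulting term identifies groups of at least two indices, and so is a network. In a joint cumulant only connected networks survive, which proves (ii). The mean in (iii) follows from independence across directions. The variance is a combination of connected networks with four factors. Finally, the weights in \eqref{eq:derived} change $\rho$ by at most a constant factor, so they may be dropped. For any tensor $y$, the quantity $\rho(y)^4$ is at most the sum of the fourth powers of the Schatten $4$-norms of its matrix forms, or $\sum_jy_j^4$ if $y$ has one index. The expectations of these sums are again combinations of connected networks with four factors.
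\end{proof}

\begin{lemma}[Regularity]\label{lem:regularity}
Let $x=x^n$ be random tensors of type $J$, with $\|x\|\le1$ and largest slice norm $o_P(1)$. Along a subsequence there are flat tensors $u_1,u_2,\dots$ of norm at most one and polynomials $f_m$, all functions of $x$, such that
\[
\lim_m\limsup_nP(\|x-f_m(u)\|>\eta)=0\qquad\text{for all }\eta>0 .
\]
Each $f_m$ has tight coefficients and a finite set of monomials not depending on $n$. In each monomial the types of the factors partition $J$.
\end{lemma}

\begin{proof}
We use induction on $|J|$. If $|J|=1$, then $x$ is flat. Let $|J|\ge2$ and $x_0=0$. Given $x_l$, let $s_l=\rho(x-x_l)$. Choose a splitting of $J$ and a pair of unit singular vectors $v,v'$ attaining $s_l$, and put $y_{l+1}=v\otimes v'$. Let $x_{l+1}$ be the projection of $x$ onto the span of $y_1,\dots,y_{l+1}$. Then $\|x_{l+1}\|^2\ge\|x_l\|^2+s_l^2$. So the first index $l(m)$ with $s_l\le1/m$ is at most $m^2$. Write $x_{(m)}=x_{l(m)}$.

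For $l<l(m)$, the distance from $y_{l+1}$ to the span of its predecessors exceeds $1/m$. Hence the $x_l$ with $l\le l(m)$ are combinations of the $y$'s with coefficients bounded in terms of $m$. Moreover $v=s_l^{-1}(x-x_l)v'$, so the largest slice norm of $v$ is at most $m$ times that of $x-x_l$, and likewise for $v'$. Set these factors to zero when $l\ge l(m)$. By induction on $l$, their largest slice norms are $o_P(1)$. The induction hypothesis and a diagonal argument now give the conclusion for every $x_{(m)}$.

Pass to a subsequence along which $\E\|x_{(m)}\|^2\to a_m$ for every $m$. Then $a_m$ increases to some $a\le1$. Choose $m_n\to\infty$ so slowly that $\E\|x_{(m_n)}\|^2\to a$. The projections are nested, so $\E\|x_{(m_n)}-x_{(m)}\|^2\to a-a_m$. Thus the conclusion holds for $x_{(m_n)}$. The remainder $x-x_{(m_n)}$ is flat, and we add it to the list of the $u_a$.
\end{proof}

The last lemma uses the notation of Step 3 in the proof of Lemma \ref{lem:rigidity}. It relies on the following classical fact. If $L\ge0$ is a non-zero solution of $\Delta L=cL$ on $\R^m$, then $c\ge0$ and
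\begin{equation}\label{eq:helmholtz}
L(t)=\int_{|\vartheta|^2=c}e^{\ip t\vartheta}\,\mu(d\vartheta)
\end{equation}
for a unique finite measure $\mu\ge0$. For $c>0$ see \cite{caffarelli1982}. The case $c=0$ is Liouville's theorem, and for $c<0$ the spherical means of $L$ would change sign.

\begin{lemma}[From quadratic to linear Stein identities]\label{lem:roots}
Let $\nu$ have all moments. Let $x_a\in\D(\nu)$, indexed by a countable set, have non-random gradients $b_a$ and no higher derivatives.
\begin{enumerate}[(i)]
\item If all $x_a$ lie in $\calI(\nu)$, they are jointly centred Gaussian with covariances $\ip{b_a}{\Sigma b_{a'}}$.
\item Suppose that the index set is partitioned into finite sets $B$, and that $\sum_{a\in B}x_a\diamond x_a-c_B\in\calI(\nu)$ for constants $c_B$. Then $F\sim\nu$ can be coupled with real variables $\vartheta=(\vartheta_a)$ so that its conditional law $\nu_\vartheta$ almost surely satisfies $x_a-\vartheta_a\in\calI(\nu_\vartheta)$ for all $a$. Any given element of $\calI(\nu)$ lies in $\calI(\nu_\vartheta)$ almost surely.
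\end{enumerate}
\end{lemma}

\begin{proof}
First let the index set be finite, of size $m$. For $t\in\R^m$ put $b_t=\sum_at_ab_a$, $\sigma(t)=\ip{b_t}{\Sigma b_t}$ and $e_t=\exp\{i\ip tx+\sigma(t)/2\}$. Then $x_a\diamond e_t=-i\,\partial e_t/\partial t_a$. Under the hypothesis of (i), $\E e_t$ is therefore constant, which proves (i).

For (ii), let $c=\sum_Bc_B$. The same identity gives $\Delta\E e_t=-c\,\E e_t$. So $\cosh(\sqrt c\,s)\E e_t$ is harmonic in $(t,s)\in\R^{m+1}$, and it extends to an entire function. The characteristic function of $x$ is thus entire, and $x$ has all exponential moments. Define
\[
\Psi_t=e^{\ip tx-\sigma(t)/2}\,\psi(\tau_{-\Sigma b_t}F),\qquad L_\psi(t)=\E\Psi_t .
\]
If $\psi$ is a cylinder function, then $\Psi_t\in\D(\nu)$ and $\partial\Psi_t/\partial t_a=x_a\diamond\Psi_t$. Hence $\Delta L_\psi=cL_\psi$. Locally bounded pointwise limits of solutions are solutions, so the monotone class theorem extends this equation to all bounded Borel $\psi$.

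If $\psi\ge0$, then $L_\psi\ge0$. So \eqref{eq:helmholtz} provides a measure $\mu_\psi$ of mass $\E\psi$, which is additive in $\psi$ by uniqueness. The positive bimeasure $(C,C')\mapsto\mu_{1_C}(C')$ on a product of Polish spaces extends to a joint law of $(F,\vartheta)$. Under it, $\vartheta$ is bounded and $\E[e^{\ip t\vartheta}\psi]=L_\psi(t)$. Differentiating at $t=0$ gives
\begin{equation}\label{eq:moments}
\E[q(\vartheta)\psi]=\E[q^\diamond(x)\diamond\psi]
\end{equation}
for every polynomial $q$, where $q^\diamond$ is $q$ evaluated with the product $\diamond$. This holds for cylinder functions, and by continuity for all $\psi\in\D(\nu)$. It determines the joint law. The laws obtained from finite unions of the sets $B$ are thus consistent, and Kolmogorov's theorem gives \eqref{eq:moments} for a countable index set.

For $P\in\calI(\nu)$, identity \eqref{eq:moments} and the associativity of $\diamond$ yield
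\[
\E[q(\vartheta)\,(P\diamond\psi)]=0,\qquad\E[q(\vartheta)\,(x_a\diamond\psi)]=\E[q(\vartheta)\vartheta_a\psi].
\]
Each $\vartheta_a$ is bounded, so these equations hold conditionally on $\vartheta$. Letting $\psi$ run over a countable dense family completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Assaad(2026)]{assaad2026}
Assaad, O. J. (2026): ``Weak limits of multiple Wiener integrals: representation, extraction, and realization,'' arXiv:2608.12492.

\bibitem[Barbour and Eagleson(1985)]{barbour1985}
Barbour, A. D. and G. K. Eagleson (1985): ``Multiple comparisons and sums of dissociated random variables,'' \emph{Advances in Applied Probability}, 17, 147--162.

\bibitem[Caffarelli and Littman(1982)]{caffarelli1982}
Caffarelli, L. A. and W. Littman (1982): ``Representation formulas for solutions to $\Delta u-u=0$ in $\R^n$,'' in \emph{Studies in Partial Differential Equations}, Mathematical Association of America, 249--263.

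\bibitem[Cameron et al.(2011)]{cameron2011}
Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011): ``Robust inference with multiway clustering,'' \emph{Journal of Business \& Economic Statistics}, 29, 238--249.

\bibitem[Carbery and Wright(2001)]{carbery2001}
Carbery, A. and J. Wright (2001): ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Mathematical Research Letters}, 8, 233--248.

\bibitem[Chen and Chiang(2026)]{chen2026}
Chen, K. and H. D. Chiang (2026): ``Cross-fitting-free debiased machine learning with multiway dependence,'' arXiv:2602.11333.

\bibitem[Chiang(2025)]{chiang2025}
Chiang, H. D. (2025): ``Maximal inequalities for separately exchangeable empirical processes,'' arXiv:2502.11432.

\bibitem[Chiang and Sasaki(2023)]{chiangsasaki2023}
Chiang, H. D. and Y. Sasaki (2023): ``On using the two-way cluster-robust standard errors,'' arXiv:2301.13775.

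\bibitem[Davezies et al.(2021)]{davezies2021}
Davezies, L., X. D'Haultf\oe uille, and Y. Guyonvarch (2021): ``Empirical process results for exchangeable arrays,'' \emph{Annals of Statistics}, 49, 845--862.

\bibitem[De and Servedio(2014)]{de2014}
De, A. and R. A. Servedio (2014): ``Efficient deterministic approximate counting for low-degree polynomial threshold functions,'' in \emph{Proceedings of the 46th ACM Symposium on Theory of Computing}, 832--841.

\bibitem[de Jong(1990)]{dejong1990}
de Jong, P. (1990): ``A central limit theorem for generalized multilinear forms,'' \emph{Journal of Multivariate Analysis}, 34, 275--289.

\bibitem[de la Pe\~na and Gin\'e(1999)]{delapena1999}
de la Pe\~na, V. H. and E. Gin\'e (1999): \emph{Decoupling: From Dependence to Independence}, Springer.

\bibitem[Dovbysh and Sudakov(1982)]{dovbysh1982}
Dovbysh, L. N. and V. N. Sudakov (1982): ``Gram--de Finetti matrices,'' \emph{Zapiski Nauchnykh Seminarov LOMI}, 119, 77--86.

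\bibitem[Herry et al.(2024)]{herry2024}
Herry, R., D. Malicet, and G. Poly (2024): ``Limit distributions for polynomials with independent and identically distributed entries,'' arXiv:2412.06749.

\bibitem[Hoffman(1970)]{hoffman1970}
Hoffman, A. J. (1970): ``On eigenvalues and colorings of graphs,'' in \emph{Graph Theory and its Applications}, Academic Press, 79--91.

\bibitem[Hounyo et al.(2026)]{hounyo2026}
Hounyo, U., J. Lin, X. Song, and H. Wang (2026): ``Uniform inference for two-way clustered data,'' arXiv:2611.16584.

\bibitem[Janson(1988)]{janson1988}
Janson, S. (1988): ``Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs,'' \emph{Annals of Probability}, 16, 305--312.

\bibitem[Janson(1997)]{janson1997}
Janson, S. (1997): \emph{Gaussian Hilbert Spaces}, Cambridge University Press.

\bibitem[Jones(2026)]{jones2026}
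Jones, C. (2026): ``Regularity lemma for Gaussian polynomials,'' arXiv:2610.16180.

\bibitem[Kallenberg(2005)]{kallenberg2005}
Kallenberg, O. (2005): \emph{Probabilistic Symmetries and Invariance Principles}, Springer.

\bibitem[McGinley and Sibson(1975)]{mcginley1975}
McGinley, W. G. and R. Sibson (1975): ``Dissociated random variables,'' \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 77, 185--188.

\bibitem[Menzel(2021)]{menzel2021}
Menzel, K. (2021): ``Bootstrap with cluster-dependence in two or more dimensions,'' \emph{Econometrica}, 89, 2143--2188.

\bibitem[Nualart and Peccati(2005)]{nualart2005}
Nualart, D. and G. Peccati (2005): ``Central limit theorems for sequences of multiple stochastic integrals,'' \emph{Annals of Probability}, 33, 177--193.

\bibitem[Stroock(1987)]{stroock1987}
Stroock, D. W. (1987): ``Homogeneous chaos revisited,'' in \emph{S\'eminaire de Probabilit\'es XXI}, Springer, 1--7.

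\bibitem[Weyl(1939)]{weyl1939}
Weyl, H. (1939): \emph{The Classical Groups}, Princeton University Press.

\bibitem[Yap(2024)]{yap2024}
Yap, L. (2024): ``Asymptotic theory for two-way clustering,'' arXiv:2301.03805.

\end{thebibliography}

\end{document}
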